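# ON THE OPTIMAL SMALLEST SINGULAR VALUE OF SUBFRAMES OF FRAMES WITH SMALL EXCESS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $\lambda$ be the maximum, over real $N\times n$ matrices with rows of norm at most 1, of the minimal squared smallest singular value of the submatrices with $m\leqslant n$ rows. Put $k=N-n$ and $\varepsilon=1-m/N$. We prove that $\lambda/(1-\lambda)\sim\omega(\varepsilon)$ for an explicit function $\omega$, whenever $k\to\infty$ and $k\log(e/\varepsilon)=o(\varepsilon m)$. We also find the asymptotics of $1-\lambda$ when $k=o(m)$ and $m\leqslant N/(2\sqrt k)$, where $k$ may be fixed. The bounds are attained asymptotically by frames that are not tight. For $m\sim N/2$, $k\to\infty$ and $k=o(N)$, the optimum tends to $0.239\ldots$, while tight frames reach at most $0.071\ldots$ in the limit. Square submatrices lie outside these ranges.

*Mathematics subject classification* (2020): 15A18, 15A60, 42C15.

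*Keywords and phrases:* Singular values, frames, restricted isometry, sparse recovery.

## 1. Introduction

A sparse expansion in a frame can be recovered stably only if all small sets of frame vectors are far from linearly dependent. Let $A$ be a real $N\times n$ matrix with rows of norm at most 1, and let $A_S$ consist of the rows indexed by $S$. For $2\leqslant m\leqslant n<N$, put

$$\lambda_m(A)=\min_{|S|=m}\sigma_m(A_S)^2,\qquad \lambda(N,n,m)=\max_A\lambda_m(A).\tag{1.1}$$

We call $k=N-n$ the excess. The number $1-\lambda_m(A)$ is the lower restricted isometry constant of $A^T$.

Liu and Wang [10] proved that $\lambda(n+1,n,n)\leqslant 1/n$. Liu [9] showed that regular simplices, up to signs, are the only extremizers, and he determined $\lambda(N,2,2)$. He also observed that an optimal packing of six lines in $\mathbb R^4$ has a singular square submatrix. The case $m=2$ is the line packing problem, which Bukh and Cox [5] solved for several infinite families with fixed excess. Their optimal frames are in general not tight. For larger $m$ there are detailed estimates for Gaussian matrices (see, for example, [4] and [13]). To our knowledge, for $k\geqslant2$ and $m$ proportional to $N$, the optimum over all matrices was not known even asymptotically.

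Our main contribution is to determine this optimum for small excess. Let $g$ be a standard normal variable, and define

$$\omega(\varepsilon)=\max_{\tau>0}\left\{\varepsilon\tau^2-\mathbb E(\tau-|g|)_+^2\right\},\qquad 0<\varepsilon<1.\tag{1.2}$$

With $\varepsilon=1-m/N$, Theorem 2.7 states that

$$\frac{\lambda(N,n,m)}{1-\lambda(N,n,m)}\sim\omega(\varepsilon)\quad\text{if }k\to\infty\text{ and }k\log(e/\varepsilon)=o(\varepsilon m).$$

This covers every fixed ratio $m/N\in(0,1)$ when $k\to\infty$ and $k=o(N)$, and it allows the ratio to tend to 0 or 1. Theorem 2.8 treats $k=o(m)$ and $m\leqslant N/(2\sqrt k)$, including fixed $k$.

For fixed $\varepsilon$, with $k\to\infty$ and $k=o(N)$, our frames do strictly better than all tight frames, by a factor that approaches 4 or more as $\varepsilon\to0$. At $m\sim N/2$ the optimum tends to $0.239\ldots$. Tight frames give at most $0.071\ldots$, and normalized Gaussian matrices give at most $(1-2^{-1/2})^2<0.086$ by [3]. We do not settle the square case $m=n$, or fixed $k$ with $m>N/(2\sqrt k)$.

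Several ideas come from earlier work. Bukh and Cox [5] bound coherence through the kernel of the Gram matrix, and their examples have kernels that are constant on blocks. We combine such blocks with random almost spherical sections [8] and a large multiple of a projection of small rank. The upper bounds write a kernel vector as an average of sparse vectors, as do Maurey [11] and Cai and Zhang [6]. The functional $\Omega_r(x)+\|x\|^2$ below is the squared $m$-support norm of [2], and the associated sampling rule appears in [15]. The conditioning in Lemma 2.4 is in the spirit of correlation rounding [12].

Section 2 contains the upper bounds, the construction and the two main theorems. Section 3 compares the optimum with tight frames and with the equiangular frames considered in [9]. Section 4 gives applications.

## 2. On the minimal smallest singular value

Throughout, $r=N-m$, $\theta=m/N$ and $\varepsilon=1-\theta$. A vector is $m$-sparse if it has at most $m$ nonzero coordinates. Thus $\lambda_m(A)$ is the least value of $\|A^Ty\|^2/\|y\|^2$ over nonzero $m$-sparse $y$. The kernel of $A^T$ has dimension at least $k$.

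We use two pairs of functions:

$$\text{(I)}\ \ \phi(\xi)=(1-|\xi|)_+,\ \ \chi(\xi)=(1-|\xi|)_+^2;\qquad \text{(II)}\ \ \phi(\xi)=\mathbf 1_{|\xi|<1},\ \ \chi(\xi)=(1-\xi^2)_+.$$

For both pairs, $0\leqslant\chi\leqslant\phi\leqslant1$, the function $\phi$ is nonincreasing in $|\xi|$, and $\chi$ is a convex nonincreasing function of $\xi^2$. For $x\in\mathbb R^N$, $\tau>0$ and $0<\rho<N$, put

$$D_\tau(x)=\sum_i\phi(x_i/\tau),\qquad T_\tau(x)=\tau^2\sum_i\chi(x_i/\tau),\qquad W_\tau=\tau^2D_\tau-T_\tau,$$

$$\Omega_\rho(x)=\sup_{\tau>0}\{\rho\tau^2-T_\tau(x)\},\qquad \omega(\varepsilon)=\sup_{\tau>0}\tau^2\{\varepsilon-\mathbb E\chi(g/\tau)\}.$$

Pair (I) is meant unless we say otherwise, and it gives (1.2). For pair (II) we write $\Omega^0$ and $\omega^0$.

Differentiation shows that the maximizer $\tau$ in (1.2) satisfies

$$\varepsilon=\mathbb E(1-|g|/\tau)_+,\qquad \omega(\varepsilon)=\mathbb E\,|g|(\tau-|g|)_+=\sqrt{2/\pi}\int_0^\tau(1-e^{-\xi^2/2})\,d\xi.\tag{2.1}$$

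Similarly, $\omega^0(\varepsilon)=\mathbb E\,g^2\mathbf 1_{|g|\leqslant q}$, where $\mathbb P(|g|\leqslant q)=\varepsilon$. Both functions are continuous and increasing, and

$$\omega(\varepsilon)\sim\frac{2\pi}3\varepsilon^3,\quad \omega^0(\varepsilon)\sim\frac\pi6\varepsilon^3\quad(\varepsilon\to0),\qquad \omega(\varepsilon)\sim\frac2{\pi\theta}\quad(\varepsilon\to1).\tag{2.2}$$

Hence, for $\varepsilon$ bounded away from 1, multiplying $\varepsilon$ by $1+o(1)$ multiplies $\omega$ and $\omega^0$ by $1+o(1)$.

LEMMA 2.1. *(a) Let $q_i\in[0,1]$ satisfy $\sum q_i\geqslant\rho$, with $x_i=0$ whenever $q_i=1$. Then, reading such terms as zero,*

$$\sum_i\frac{q_i}{1-q_i}\,x_i^2\geqslant\Omega_\rho(x).$$

*(b) For either pair, $D_\tau(x)\geqslant\rho$ implies $\Omega_\rho(x)\leqslant\rho\,W_\tau(x)/D_\tau(x)$, with equality if $D_\tau(x)=\rho$. This bound is at most $W_\tau(x)$ and at most $\rho\tau^2$.*

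*Proof.* For every $u>0$,

$$\frac q{1-q}\,\xi^2\geqslant qu^2-(u-|\xi|)_+^2.\tag{2.3}$$

This is clear if $|\xi|>u$ or if $q=1$ and $\xi=0$. Otherwise it is the inequality $\xi^2/(1-q)+(1-q)u^2\geqslant2u|\xi|$. Summation gives (a).

For (b), we have $T_u\geqslant u^2D_\tau-W_\tau$ for all $u>0$. For pair (I) this is (2.3) with $q_i=\phi(x_i/\tau)$, and for pair (II) it is immediate. Since $T_u\geqslant0$ and $\rho/D_\tau\leqslant1$, it follows that $T_u\geqslant\rho u^2-\rho W_\tau/D_\tau$. If $D_\tau=\rho$, equality holds at $u=\tau$. $\square$

Let $v$ be uniform on $S^{k-1}$, and put $c_k=k(\mathbb E|v_1|)^2$. Then $c_1=1$ and $c_2=8/\pi^2$. Writing a Gaussian vector in polar coordinates shows that $c_k\geqslant2/\pi$ and $c_k\to2/\pi$. The next two lemmas turn kernel vectors into upper bounds.

LEMMA 2.2. *For every $A$,*

$$\lambda_m(A)\leqslant\Big(1+\frac{m-1}{c_kN}\Big)^{-1}.$$

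*Proof.* Let $P$ be the orthogonal projection onto a $k$-dimensional subspace of $\ker A^T$. The mean of $\|x\|_1$ over the unit sphere of this subspace is $\mathbb E|v_1|\sum_i\sqrt{P_{ii}}\leqslant\sqrt{c_kN}$. Fix a unit vector $x$ in it with $\|x\|_1^2\leqslant c_kN$.

Choose indices $i_1,\dots,i_m$ independently with probabilities $|x_i|/\|x\|_1$, and put $y=\sum_l\operatorname{sgn}(x_{i_l})e_{i_l}$. Each summand has mean $x/\|x\|_1\in\ker A^T$. Therefore

$$\mathbb E\|A^Ty\|^2\leqslant m,\qquad \mathbb E\|y\|^2=m+\frac{m(m-1)}{\|x\|_1^2}.$$

Since $y$ is $m$-sparse, the claim follows. $\square$

LEMMA 2.3. *Let $0\neq x\in\ker A^T$, $h>0$ and $\rho=r+h<N$. Then*

$$\Big(1-\frac\rho{h^2}\Big)\lambda_m(A)\leqslant\frac{\Omega_\rho(x)}{\Omega_\rho(x)+\|x\|^2}.$$

*Proof.* If $x$ has at least $r$ zero coordinates, then $\lambda_m(A)=0$. Otherwise, choose $\tau$ with $D_\tau(x)=\rho$, and put $q_i=\phi(x_i/\tau)$. Independently for each $i$, let $y_i=0$ with probability $q_i$, and let $y_i=x_i/(1-q_i)$ otherwise. Then $\mathbb Ey=x$ and $\sum_i\operatorname{Var}y_i=W_\tau(x)=\Omega_\rho(x)$, so

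$$\mathbb E\|A^Ty\|^2\leqslant\Omega_\rho(x),\qquad \mathbb E\|y\|^2=\Omega_\rho(x)+\|x\|^2.$$

Fix $i$. The number of zeros among the other coordinates is independent of $y_i$, has mean at least $\rho-1$, and has variance at most $\rho$. By Chebyshev's inequality, it is at most $r-1$ with probability at most $\rho/h^2$.

Let $\mathcal E$ be the event that $y$ is $m$-sparse. We obtain $\mathbb E\,y_i^2\mathbf 1_{\mathcal E}\geqslant(1-\rho/h^2)\mathbb E y_i^2$. Now sum over $i$ and use $\lambda_m(A)\|y\|^2\mathbf 1_{\mathcal E}\leqslant\|A^Ty\|^2$. $\square$

We next find a kernel vector for which $\Omega_\rho$ is small. A Gaussian vector in the kernel need not have the required concentration, so we first set a bounded number of its coordinates to zero.

LEMMA 2.4. *For $0<\eta<1/3$ there is $k_0=k_0(\eta)$ with the following property, for either pair. If $K\subseteq\mathbb R^N$ is a subspace with $\dim K\geqslant k_0$, and $0<\alpha<1/(1+\eta)$, then some nonzero $x\in K$ satisfies*

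$$\Omega_{(1-\eta)\alpha N}(x)\leqslant\frac{\omega((1+\eta)\alpha)}{1-3\eta}\,\|x\|^2.\tag{2.4}$$

*Proof.* Put $\rho=(1-\eta)\alpha N$ and $\delta=\eta^3$, and fix an integer $J$ with $(1+\delta)^{-2J}\leqslant\eta$. We may assume that $\dim K=k_0>J+1$. We may also assume that every nonzero vector in $K$ has fewer than $\alpha N$ zero coordinates, since otherwise the left side of (2.4) can be made zero.

For a nonzero subspace $H\subseteq K$ with orthogonal projection $P_H$, let $X_H$ be the centered Gaussian vector with covariance $(N/k_0)P_H$. Put $d_H(\tau)=\mathbb ED_\tau(X_H)$. This function increases continuously from a value below $\alpha N$ to $N$. Define $\tau_H$ by $d_H(\tau_H)=\alpha N$.

If $Z$ has a centered normal density $f$, then $\tau^{-1}\mathbb E\phi(Z/\tau)=\int\phi(\xi)f(\tau\xi)\,d\xi$ is nonincreasing in $\tau$. The same monotonicity holds for $Z=0$. Hence $d_H(\tau)/\tau$ is nonincreasing.

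The coordinate variances of $X_H$ sum to at most $N$, so Jensen's inequality gives $\mathbb ET_\tau(X_H)\geqslant N\tau^2\mathbb E\chi(g/\tau)$. Together with $\mathbb ET_{\tau_H}(X_H)\leqslant\alpha N\tau_H^2$, this yields

$$\mathbb EW_{\tau_H}(X_H)\leqslant N\omega(\alpha),\qquad \eta\alpha\tau_H^2\leqslant\omega((1+\eta)\alpha).\tag{2.5}$$

Write $H_i=\{x\in H:x_i=0\}$. Start with $H=K$. If $d_{H_i}(\tau_H)>(1+\delta)\alpha N$ for some $i$, replace $H$ by $H_i$. By the monotonicity of $d_{H_i}(\tau)/\tau$, this divides $\tau_H$ by at least $1+\delta$. Stop after $J$ replacements, or earlier if none is possible. For the final $H$, write $X=X_H$, $\tau=\tau_H$ and $D=D_\tau(X)$.

For each $i$ we have $X=X_{H_i}+Y$, where $Y$ is orthogonal to $H_i$, independent of $X_{H_i}$, and determines $X_i$. Let $\mathcal B$ be the event $\|X\|^2<(1-\eta)N$. Since $\dim H_i\geqslant k_0-J-1$, we can choose $k_0$ so large that $\mathbb P(\mathcal B\mid Y)\leqslant\eta$. Consequently,

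$$\mathbb P(\mathcal B)\leqslant\eta,\qquad \mathbb E\,D\mathbf 1_{\mathcal B}\leqslant\eta\,\mathbb ED.$$

Suppose first that $J$ replacements were made. Since $\mathbb E\,D\mathbf 1_{\mathcal B^c}\geqslant\rho$, some outcome $x$ outside $\mathcal B$ has $D\geqslant\rho$. Lemma 2.1(b) and (2.5) give

$$\Omega_\rho(x)\leqslant\rho\tau^2\leqslant\alpha N\eta\tau_K^2\leqslant N\omega((1+\eta)\alpha).$$

Suppose instead that the process stopped earlier. Shifting a centered normal variable $Z$ cannot increase $\mathbb E\phi(Z/\tau)$; this is the one-dimensional case of Anderson's inequality [1]. Therefore $\mathbb E(D\mid Y)\leqslant d_{H_i}(\tau)\leqslant(1+\delta)\alpha N$, and

$$\mathbb ED^2=\sum_i\mathbb E\,\phi(X_i/\tau)D\leqslant(1+\delta)(\alpha N)^2.$$

Thus $\mathbb P(D<\rho)\leqslant\delta/\eta^2=\eta$. By (2.5), some outcome $x$ outside $\mathcal B$ has $D\geqslant\rho$ and $W_\tau(x)\leqslant N\omega(\alpha)/(1-2\eta)$. Lemma 2.1(b) gives the same bound for $\Omega_\rho(x)$.

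In both cases $\|x\|^2\geqslant(1-\eta)N$, and (2.4) follows. $\square$

For bounded excess we use a different estimate.

LEMMA 2.5. *If $K\subseteq\mathbb R^N$ has dimension $k$ and $0<\alpha\leqslant1/(2\sqrt k)$, then some nonzero $x\in K$ satisfies*

$$\Omega_{(1-\alpha)N}(x)\leqslant(c_k/\alpha-1)\|x\|^2.$$

*Proof.* The values of $c_1$ and $c_2$, and the bound $c_k\geqslant2/\pi$, give $\alpha\leqslant c_k/2$ and $k\alpha^2+\alpha\leqslant c_k$.

Let $x$ be uniform on the sphere of radius $\sqrt N$ in $K$, and put $s_i^2=\mathbb Ex_i^2$. Then $\sum s_i^2=N$, $\mathbb E|x_i|=\sqrt{c_k}\,s_i$ and $|x_i|\leqslant\sqrt k\,s_i$.

Suppose that the claim fails for every such $x$. The supremum defining $\Omega=\Omega_{(1-\alpha)N}(x)$ is then positive, so it is attained at some $\tau$ with $D_\tau(x)=(1-\alpha)N$. Hence

$$\Omega=W_\tau(x)\leqslant\tau\sum_i\min(|x_i|,\tau)=\alpha N\tau^2,$$

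which gives $\tau^2>(c_k-\alpha)/\alpha^2\geqslant k$. Put $E(x)=N^{-1}\sum_{s_i>1}x_i^2(1-1/s_i)^2\leqslant1$. Then

$$\frac{c_kN}\alpha<\Omega+N=2\tau\|x\|_1-\alpha N\tau^2+\sum_i(|x_i|-\tau)_+^2\leqslant\frac{\|x\|_1^2}{\alpha N}+NE(x).$$

Therefore $\|x\|_1/N>\sqrt{c_k-\alpha E(x)}\geqslant\sqrt{c_k}\,(1-E(x)/2)$. Taking expectations, we get

$$\frac1N\sum_is_i>1-\frac1{2N}\sum_i(s_i-1)^2=\frac1N\sum_is_i,$$

a contradiction. $\square$

We now construct the frames. In (2.8) below, a large weight is placed on a subspace of small dimension. It hardly changes the row norms, but it penalizes every vector whose block averages are far from the kernel.

LEMMA 2.6. *Let $\tau,\beta,C_0>0$ and $0<\eta\leqslant1/(6+16C_0)$. Suppose that $\varepsilon\tau^2\leqslant C_0\beta(1+\beta)$ and $(1+\beta)M\leqslant\eta^2N$. Suppose also that $u_1,\dots,u_M\in\mathbb R^k$ satisfy, for all unit vectors $v$,*

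$$\frac12\leqslant\frac1M\sum_j\langle u_j,v\rangle^2\leqslant1+\eta,\qquad \frac1M\sum_j(\tau-|\langle u_j,v\rangle|)_+^2\leqslant\varepsilon\tau^2-(1-\eta)\beta.\tag{2.6}$$

*Then some $N\times n$ matrix $A$ with rows of norm at most 1 satisfies*

$$\frac{\lambda_m(A)}{1-\lambda_m(A)}\geqslant\big(1-(7+8C_0)\eta\big)\beta.$$

*Proof.* Put $b=\lfloor N/M\rfloor\geqslant(1+\beta)/(2\eta^2)$. Partition $\{1,\dots,N\}$ into $M$ blocks of size $b$ or $b+1$. Let $x_v\in\mathbb R^N$ take the value $\langle u_j,v\rangle$ on the $j$th block. The vectors $x_v$, $v\in\mathbb R^k$, form a $k$-dimensional space $K$. Set

$$t=1+1/\eta,\qquad w=\big(1-(3+8C_0)\eta\big)\beta\geqslant\beta/2,\qquad a=(t-1)(1+w).$$

Then $(1+1/a)(1+1/b)\leqslant1+8\eta/(1+\beta)$. For a unit vector $v$, (2.6) gives $\|x_v\|^2\leqslant(1+2\eta)N$ and

$$r\tau^2-(1+1/a)T_\tau(x_v)\geqslant\big(1-(1+8C_0)\eta\big)N\beta\geqslant w\|x_v\|^2.\tag{2.7}$$

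Let $\Pi$ be the orthogonal projection onto the vectors that are constant on blocks, and let $P$ be the orthogonal projection onto $K$. Define

$$G=I-\Pi+t(\Pi-P).\tag{2.8}$$

This matrix is positive semidefinite of rank $n$, and $G_{ii}\leqslant1+t/b$. Choose $A$ with $AA^T=G/(1+t/b)$.

Let $y$ be $m$-sparse, and write $\Pi y=x+z$ with $x\in K$ and $z\perp K$. Let $q_i$ be the proportion of zeros of $y$ in the block containing $i$, so that $\sum q_i\geqslant r$. The Cauchy–Schwarz inequality in each block and Lemma 2.1(a) give

$$\|y-\Pi y\|^2\geqslant\sum_i\frac{q_i}{1-q_i}(\Pi y)_i^2\geqslant\Omega_r(x+z).$$

The function $\sqrt{T_\tau}$ is 1-Lipschitz, so $T_\tau(x+z)\leqslant(1+1/a)T_\tau(x)+(1+a)\|z\|^2$. If $x\neq0$, rescale $y$ so that $x=x_v$ with $\|v\|=1$. Then (2.7) yields

$$\|y-\Pi y\|^2\geqslant w\|x\|^2-(1+a)\|z\|^2,$$

and this inequality is trivial if $x=0$. Since $(1+w)t-w=1+a$, we conclude that

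$$(1+w)\,y^TGy-w\|y\|^2=\|y-\Pi y\|^2-w\|x\|^2+(1+a)\|z\|^2\geqslant0.$$

Thus $\lambda_m(A)\geqslant w/((1+w)(1+t/b))$. Equivalently,

$$\frac{\lambda_m(A)}{1-\lambda_m(A)}\geqslant\frac w{1+(1+w)t/b}.$$

Finally, $(1+w)t/b\leqslant4\eta$, which proves the claim. $\square$

THEOREM 2.7. *Let $N,n,m$ vary so that $k\to\infty$ and $k\log(e/\varepsilon)=o(\varepsilon m)$. Then $\lambda=\lambda(N,n,m)$ satisfies*

$$\frac\lambda{1-\lambda}=(1+o(1))\,\omega(\varepsilon).\tag{2.9}$$

*In particular, under these assumptions, $1-\lambda\sim\pi m/(2N)$ if $m=o(N)$, and $\lambda\sim\frac{2\pi}3(1-m/N)^3$ if $m\sim N$.*

*Proof.* For the upper bound, we may pass to a subsequence along which $\varepsilon$ converges. If $\varepsilon\to1$, use Lemma 2.2, the limit $c_k\to2/\pi$, and (2.2).

Otherwise, take $h=r^{2/3}$, and note that $r\geqslant k\to\infty$. Apply Lemma 2.4 to $\ker A^T$ with $(1-\eta)\alpha N=r+h$, letting $\eta\to0$ slowly. It gives a nonzero kernel vector with $\Omega_{r+h}(x)\leqslant(1+o(1))\omega(\varepsilon)\|x\|^2$. By Lemma 2.3,

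$$\lambda\leqslant(1+o(1))\frac{\omega(\varepsilon)}{1+\omega(\varepsilon)}.$$

Since $\omega(\varepsilon)$ is bounded in this case, this is the upper bound in (2.9).

For the lower bound, let $\beta=\omega(\varepsilon)$ and let $\tau$ be as in (2.1). With absolute implied constants,

$$\varepsilon\asymp\min(1,\tau),\qquad \beta\asymp\min(\tau,\tau^3),\qquad 1+\beta\asymp1/\theta.$$

Hence $\varepsilon\tau^2\leqslant C_0\beta(1+\beta)$ for an absolute constant $C_0$. Fix a small $\eta>0$. Choose $M$ with $k\log(e/\varepsilon)=o(\varepsilon M)$ and $M=o(m)$. Then eventually $(1+\beta)M\leqslant\eta^2N$.

Let $u_1,\dots,u_M$ be independent standard Gaussian vectors in $\mathbb R^k$. We use standard concentration and net estimates, for which see [14]. Since $M/k\to\infty$, the first part of (2.6) holds with probability tending to 1.

Put $f(\xi)=(\tau-|\xi|)_+^2$, so that $\mathbb Ef(g)=\varepsilon\tau^2-\beta$. For a fixed unit vector $v$ and an absolute $c>0$,

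$$\mathbb P\Big(\frac1M\sum_jf(\langle u_j,v\rangle)>\mathbb Ef(g)+\frac{\eta\beta}2\Big)\leqslant e^{-c\eta^2\varepsilon M}.\tag{2.10}$$

For $\tau\geqslant1$ this is Gaussian concentration, because $f$ is $2\tau$-Lipschitz and $\beta\asymp\tau$. For $\tau<1$ it is Bernstein's inequality, because $0\leqslant f\leqslant\tau^2$, $\mathbb Ef(g)^2=O(\tau^5)$ and $\beta\asymp\tau^3$.

Take a net of the unit sphere with mesh $c'\eta\min(1,\tau^2)$, where $c'$ is a small absolute constant. It can be chosen with $\exp(O_\eta(k\log(e/\varepsilon)))$ points. So, with probability tending to 1, the event in (2.10) occurs at none of them.

Given the first part of (2.6), the average in (2.10) is a $3\tau$-Lipschitz function of $v$. Passing from the net to the sphere therefore costs at most $\eta\beta/2$, and the second part of (2.6) holds. Apply Lemma 2.6 and let $\eta\to0$. The last assertions of the theorem follow from (2.2). $\square$

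THEOREM 2.8. *Let $N,n,m$ vary so that $k\geqslant1$, $k=o(m)$ and $m\leqslant N/(2\sqrt k)$. Then*

$$1-\lambda(N,n,m)=(1+o(1))\frac m{c_kN}.$$

*Proof.* Pass to a subsequence along which $\theta$ converges and $k$ is either constant or tends to infinity. In the second case $\theta\to0$, and Theorem 2.7 applies. So let $k$ be fixed.

If $\theta\to0$, the upper bound on $\lambda$ follows from Lemma 2.2. Otherwise it follows from Lemmas 2.3 and 2.5, with $h=r^{2/3}$ and $\alpha=(m-h)/N$.

For the lower bound, put $\beta=c_k/\theta-1\geqslant1$ and $\tau=\sqrt{c_k}/\theta\geqslant\sqrt k$. Then $\varepsilon\tau^2\leqslant\pi\beta(1+\beta)$ and $2\tau+1\leqslant7\beta$.

Fix a small $\eta>0$. Choose finitely many points $u_1,\dots,u_M$ on the sphere of radius $\sqrt k$, so well distributed that the averages of $|\langle u_j,v\rangle|$ and $\langle u_j,v\rangle^2$ are within $\eta/7$ of $\sqrt{c_k}$ and 1, respectively, for all unit $v$. Since $|\langle u_j,v\rangle|\leqslant\tau$, the last average in (2.6) is at most

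$$\tau^2-2\tau\sqrt{c_k}+1+\eta\beta=\varepsilon\tau^2-(1-\eta)\beta.$$

Also $(1+\beta)M=c_kMN/m=o(N)$. Apply Lemma 2.6 and let $\eta\to0$. $\square$

REMARK 2.9. Formula (2.9) fails when $m=o(k)$. To see this, put $l=\lfloor m/2\rfloor$, and let $y'$ have independent random signs on a uniformly random set of $l$ coordinates. Put $x=\sqrt{l/k}\,Py'$, with $P$ as in Lemma 2.2. Given $x$, let $y''$ be $\|x\|_1/l$ times the random vector of that lemma, formed with $l$ samples, and let $y''=0$ if $x=0$. With $V=\mathbb E\|x\|_1^2/l\leqslant l$, we have

$$\mathbb E\|A^T(y'+y'')\|^2\leqslant l+V,\qquad \mathbb E\|y'+y''\|^2\geqslant l+V+2l\sqrt{kl}/N.$$

Hence $\lambda/(1-\lambda)\leqslant N/\sqrt{kl}$, which is $o(\omega(\varepsilon))$ when $m=o(k)$.

## 3. Tight frames and equiangular frames

The extremal frames in [9], the simplex and the regular polygon, are tight. We now show that tightness carries a definite loss in the range of Theorem 2.7 when $\varepsilon$ is fixed. Here $\|A\|$ is the operator norm. A tight frame with rows of norm at most 1 has $\|A\|^2\leqslant N/n$.

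THEOREM 3.1. *If $k\to\infty$ and $\varepsilon$ stays bounded away from 1, then, uniformly in $A$,*

$$\lambda_m(A)\leqslant(1+o(1))\,\|A\|^2\,\omega^0(\varepsilon).\tag{3.1}$$

*Moreover, for every $0<\varepsilon<1$,*

$$\omega^0(\varepsilon)<\frac{\omega(\varepsilon)}{1+\omega(\varepsilon)}.\tag{3.2}$$

*Proof.* The number $\Omega^0_r(x)$ is the sum of the $r$ smallest values of $x_i^2$. By Lemma 2.4 for pair (II), some unit vector $x\in\ker A^T$ has $\Omega_r^0(x)\leqslant(1+o(1))\omega^0(\varepsilon)$.

Let $y$ be obtained from $x$ by setting its $r$ coordinates of smallest modulus to zero. Since $AA^T\preceq\|A\|^2(I-xx^T)$,

$$\|A^Ty\|^2\leqslant\|A\|^2\big(\|y\|^2-\|y\|^4\big)=\|A\|^2\|y\|^2\,\Omega_r^0(x).$$

This proves (3.1).

Now let $\tau$ be as in (2.1), and put $p=\min(1,|g|/\tau)$. Then $\mathbb Ep=1-\varepsilon$ and $\mathbb E(g^2/p)=1+\omega(\varepsilon)$. Among functions with values in $[0,1]$ and mean $1-\varepsilon$, the indicator of the largest values of $|g|$ maximizes the integral against $g^2$. Thus $\mathbb E(g^2p)\leqslant1-\omega^0(\varepsilon)$. As $p$ is not constant, the Cauchy–Schwarz inequality gives $(1+\omega(\varepsilon))(1-\omega^0(\varepsilon))>1$, which is (3.2). $\square$

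COROLLARY 3.2. *For every $\varepsilon_0\in(0,1)$ there is $\delta>0$ with the following property. If $1/\delta\leqslant k\leqslant\delta N$ and $|\varepsilon-\varepsilon_0|\leqslant\delta$, then every matrix attaining $\lambda(N,n,m)$ satisfies $\|A\|^2\geqslant(1+\delta)N/n$. In particular, it is not tight.*

*Proof.* Otherwise there is a sequence of optimal matrices with $k\to\infty$, $k=o(N)$, $\varepsilon\to\varepsilon_0$ and $\|A\|^2\leqslant1+o(1)$. This contradicts Theorems 2.7 and 3.1. $\square$

We turn to the equiangular example in [9, Lemma 3.1]. Let $C$ be the $3\times3$ matrix with diagonal entries 1 and all other entries $-1$, and let $J_b$ be the $b\times b$ matrix of ones. For $N=3b$, the matrix

$$\frac{2bI-C\otimes J_b}{2b-1}$$

is positive semidefinite of rank $N-2$, with unit diagonal and off-diagonal entries $\pm1/(2b-1)$. It is the Gram matrix of an equiangular frame $F_b$, and $F_2$ is the example in [9]. Bukh and Cox [5] proved that these frames are optimal for $m=2$.

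COROLLARY 3.3. *There is an absolute constant $m_0$ such that $F_b$ is not optimal for any $m$ with $m_0\leqslant m\leqslant b$.*

*Proof.* Any $m$ rows from one block give $\lambda_m(F_b)\leqslant1-(m-1)/(2b-1)$. So $1-\lambda_m(F_b)\geqslant(3/2-o(1))m/N$ as $m\to\infty$. Since $m\leqslant N/3<N/(2\sqrt2)$, Theorem 2.8 gives $1-\lambda(N,N-2,m)\sim(\pi^2/8)m/N$, and $\pi^2/8<3/2$. $\square$

REMARK 3.4. For $k\geqslant2$, the frames of Lemma 2.6 share the defect that Liu found in $F_2$. Some nonzero kernel vector vanishes on $k-1$ blocks, and so on at least $k$ coordinates. Hence $\lambda_n(A)=0$. A singular square submatrix is therefore compatible with asymptotic optimality in the ranges of Theorems 2.7 and 2.8.

## 4. On applications

### 4.1. On stability of sparse recovery

The differences of $\ell$-sparse vectors are exactly the $2\ell$-sparse vectors. When $\lambda_{2\ell}(A)>0$, the inverse of $y\mapsto A^Ty$ on $\ell$-sparse vectors therefore has Lipschitz constant $\lambda_{2\ell}(A)^{-1/2}$.

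Under the assumptions of Theorem 2.7 with $m=2\ell$, the least such constant over dictionaries with atoms of norm at most 1 is asymptotic to $(1+1/\omega(\varepsilon))^{1/2}$. For $\ell\sim N/4$, equation (2.1) gives $\tau\approx1.470$ and $\omega(1/2)\approx0.3147$, while $\omega^0(1/2)\approx0.0713$. The optimal constant is then about $2.04$. By Theorem 3.1, the constant of a tight frame is asymptotically at least $3.74$.

### 4.2. On normalization of frames

Rescaling the rows of our frames to unit length cannot decrease $\lambda_m$, so Theorems 2.7 and 2.8 also hold for unit norm frames. Replacing a frame by its canonical tight frame, however, can be costly. Suppose that the result is scaled to have rows of norm at most 1, that the assumptions of Theorem 2.7 hold, and that $\varepsilon\to0$. Then (2.2) and Theorem 3.1 show that it retains at most $1/4+o(1)$ of the optimal value of $\lambda_m$.
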